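\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nb}{\nabla_{\!\beta}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Convergence of GPOMDP via Empirical Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Baxter and Bartlett's theorem that
the GPOMDP policy-gradient estimate converges with probability 1. We
count the visits to each state twice, once with unit weights and once
weighted by the eligibility trace. Up to a vanishing martingale
average, each count satisfies a linear balance equation, and the two
equations determine the limit. The proof works directly from any
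starting state, allows periodic chains and transient states, and needs
no ergodic theorem, no truncation of the trace and no mixing estimate.
We also derive the accompanying results on the bias of the estimate
from the balance equations.
\end{abstract}

\section{Introduction}

A policy-gradient method improves an agent's behavior by estimating,
from experience, how its average reward $\eta(\theta)$ varies with the
parameters $\theta$ of its policy. In a partially observable Markov
decision process (POMDP) this has to be done without seeing the state.
The GPOMDP algorithm of Baxter and Bartlett (2000) keeps a discounted
sum $z_t$ of likelihood ratios, called the \emph{eligibility trace},
and averages the product of trace and reward along one trajectory.
Their main theorem says that this average converges with probability 1
to a vector $\nb\eta$, which approximates $\nabla\eta$ when the
discount factor $\beta$ is near $1$.

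The difficulty is that $z_t$ depends on the whole past, so the law of
large numbers for finite Markov chains does not apply to it directly.
The usual remedy is to expand the trace as a series, apply an ergodic
theorem to some larger process, and then bound the terms that were
added or dropped.

The main contribution of this paper is a proof that never expands the
trace. Let $P$ be the transition matrix of the hidden chain, $a_T$ the
vector of visit frequencies up to time $T$, and $b_T$ the same vector
with the visit at time $t$ weighted by $z_t$. Looking one step ahead
shows that
\[
a_T'(I-P)\to 0,\qquad b_T'(I-\beta P)-a_T'\nabla P\to 0 .
\]
The first relation forces $a_T$ to converge to the stationary
distribution. Multiplying the second by the discounted value function
then gives the theorem. The complete argument consists of
Lemma~\ref{lem:unique} and Section~\ref{sec:est}.

As a second contribution, Section~\ref{sec:approx} gives short proofs
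of the three theorems of Baxter and Bartlett (2000) that relate
$\nb\eta$ to $\nabla\eta$. The convergence proof uses nothing from that
section. All four theorems are theirs, and we keep their numbering.

\section{Related Work}

GPOMDP descends from the REINFORCE algorithm of Williams (1992), and a
similar discounted estimate was proposed by Kimura, Yamamura and
Kobayashi (1995). Baxter and Bartlett (2000) state the convergence
theorem without proof. The proof in Baxter and Bartlett (2001) passes
to the stationary chain and writes $\nb\eta$ as the expectation of a
function of the infinite future. It then applies the ergodic theorem
for stationary processes, bounds the contribution of rewards after time
$T$, and rearranges a double sum to recover the algorithm's output.
Finite-time bounds in terms of the mixing time are due to Bartlett and
Baxter (2000).

Two other methods for averages of traces are common in the analysis of
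temporal-difference learning. One cuts the trace off at a fixed depth,
applies the Markov chain ergodic theorem to blocks of that length, and
lets the depth grow (Bertsekas \& Yu, 2009; Geist \& Scherrer, 2014).
The other studies state and trace together as a Markov chain on an
infinite state space (Tsitsiklis \& Van Roy, 1997; Yu, 2010).
Martingale decompositions are also standard in this area, usually
obtained by first solving a Poisson equation (Konda \& Tsitsiklis,
2003; Glynn \& Olvera-Cravioto, 2017).

The closest argument to ours is Breiman's (1960) proof of the strong
law for Markov chains with a unique invariant distribution. He used a
martingale strong law to show that limit points of the empirical
distribution are invariant, and our treatment of $a_T$ is the finite
case of his proof. What we add is the observation that the same step,
applied to $b_T$, yields a closed linear equation that identifies the
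limit of GPOMDP. We have not seen the theorem proved in this way. It
requires only one more conditional expectation than the strong law for
the hidden chain itself, and no auxiliary process or Poisson equation
has to be analyzed.

\section{The Mathematical Framework}

Consider a POMDP with states $1,\dots,n$ and finitely many observations
and controls. At time $t$ the state $i_t$ emits an observation $y_t$
with probability $\nu_{y_t}(i_t)$. The agent picks a control $u_t$ with
probability $\mu_{u_t}(\theta,y_t)$, where $\theta\in\R^K$. The next
state is $j$ with probability $p_{i_tj}(u_t)$. Each of these
probabilities is conditional on everything that came before. The states
therefore form a Markov chain whose transition matrix $P=P(\theta)$ has
entries
\begin{equation}\label{eq:P}
p_{ij}=\sum_{y,u}\nu_y(i)\,\mu_u(\theta,y)\,p_{ij}(u).
\end{equation}
State $i$ carries a reward $r(i)$, and $r$ is the column vector of
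rewards. A prime denotes transposition and $\one$ is the vector of
ones. We make the same two assumptions as Baxter and Bartlett (2000).

\begin{assumption}\label{ass:pi}
For each $\theta$, exactly one probability vector $\pi=\pi(\theta)$
solves the balance equations $\pi'P=\pi'$. Also, $|r(i)|\le R<\infty$
for all $i$.
\end{assumption}

\begin{assumption}\label{ass:mu}
The policy has partial derivatives in $\theta$, and there is a
$B<\infty$ with
$|\partial\mu_u(\theta,y)/\partial\theta_k|\le B\,\mu_u(\theta,y)$ for
all $u$, $y$, $k$ and $\theta$.
\end{assumption}

Where $\mu_u=0$ we have $\nabla\mu_u=0$, and we set
$\nabla\mu_u/\mu_u=0$. Formulas containing $\nabla$ are read one
partial derivative at a time.

The average reward is $\eta:=\pi'r$. For $\beta\in[0,1)$, the vector of
discounted values $J_\beta:=\sum_{t\ge0}\beta^tP^tr$ satisfies
\begin{equation}\label{eq:bellman}
(I-\beta P)J_\beta=r,
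\end{equation}
and the approximate gradient is defined by
\[
\nb\eta:=\pi'\,\nabla P\,J_\beta .
\]

Assumption~\ref{ass:pi} permits transient states and periodicity, so
$P^t$ need not converge. The following consequence of uniqueness takes
the place of such convergence.

\begin{lemma}\label{lem:unique}
If probability vectors $a_m$ satisfy $a_m'(I-P)\to0$, then $a_m\to\pi$.
\end{lemma}

\begin{proof}
The sequence is bounded, and each of its limit points is a probability
vector $a$ with $a'P=a'$. By Assumption~\ref{ass:pi}, $a=\pi$.
\end{proof}

\section{Approximating the Gradient $\nabla\eta(\theta)$}
\label{sec:approx}

In this section we compare $\nb\eta$ with $\nabla\eta$ under
Assumptions~\ref{ass:pi} and~\ref{ass:mu}. A reader interested only in
convergence can go straight to Section~\ref{sec:est}.

We first check that $\nabla\pi$ exists. Put $A=I-P+\one\one'$ and
suppose $w'A=0$. Multiplying by $\one$ gives $w'\one=0$, so $w'=w'P$.
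Hence $|w|'\le|w|'P$ entrywise, and equality holds because both sides
have the same sum. Thus $|w|+w$ and $|w|-w$ are nonnegative solutions
of the balance equations with total mass $\|w\|_1$. Both must equal
$\|w\|_1\pi$, so $w=0$. Therefore $A$ is invertible, and
$\pi'=\one'A^{-1}$ has partial derivatives. Differentiating $\pi'P=\pi'$
and $\pi'\one=1$ gives
\begin{equation}\label{eq:dbalance}
\nabla\pi'(I-P)=\pi'\nabla P,\qquad \nabla\pi'\one=0 .
\end{equation}
The first theorem follows by the same calculation as in Baxter and
Bartlett (2001).

\begin{theorem}\label{thm:split}
For every $\theta$ and every $\beta\in[0,1)$,
$\ \nabla\eta=(1-\beta)\nabla\pi'J_\beta+\beta\,\pi'\nabla PJ_\beta$.
\end{theorem}

\begin{proof}
By \eqref{eq:bellman}, $\nabla\eta=\nabla\pi'(I-\beta P)J_\beta$. Write
$I-\beta P=(1-\beta)I+\beta(I-P)$ and use \eqref{eq:dbalance}.
\end{proof}

Since $\nb\eta=\nabla\pi'(I-P)J_\beta$, subtraction gives an exact
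expression for the bias:
\begin{equation}\label{eq:bias}
\nabla\eta-\nb\eta=(1-\beta)\nabla\pi'PJ_\beta=\nabla\pi'Q_\beta\,r,
\qquad Q_\beta:=(1-\beta)\sum_{t\ge0}\beta^tP^{t+1}.
\end{equation}

\begin{theorem}\label{thm:limit}
For every $\theta$, $\ \nb\eta\to\nabla\eta$ as $\beta\to1$.
\end{theorem}

\begin{proof}
The matrix $Q_\beta$ is stochastic, and
$Q_\beta(I-P)=(1-\beta)(I-Q_\beta)P\to0$. Applying
Lemma~\ref{lem:unique} to each row gives $Q_\beta\to\one\pi'$. So
\eqref{eq:bias} tends to $(\nabla\pi'\one)\,\pi'r=0$.
\end{proof}

For a rate, let $d(t)$ be the largest $\ell_1$ distance between two
rows of $P^t$, and define the mixing time by
$\tau^*:=\min\{t\ge1: d(t)\le e^{-1}\}$. If there is no such $t$ then
$\tau^*=\infty$, and no bound needs to be proved.

\begin{theorem}\label{thm:mix}
Let $B_2$ bound the Euclidean norms of the vectors $\nabla\mu_u/\mu_u$.
For every $\beta\in[0,1)$ and every $\theta$ with $\tau^*<\infty$,
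\[
\|\nabla\eta-\nb\eta\|_2\le 4(n-1)B_2R\,\tau^*(1-\beta).
\]
\end{theorem}

\begin{proof}
Fix a unit vector $v\in\R^K$ and, within this proof, let $\nabla$ mean
$\sum_kv_k\,\partial/\partial\theta_k$. It suffices to bound the
resulting scalar $|\nabla\eta-\nb\eta|$. By \eqref{eq:P},
$|\nabla p_{ij}|\le B_2p_{ij}$. We first show that
\begin{equation}\label{eq:dpi}
\|\nabla\pi\|_1\le2(n-1)B_2,
\end{equation}
a differential counterpart of the perturbation bound of O'Cinneide
(1993).

If $\pi_i=0$ then $\nabla\pi_i=0$, because $\pi_i$ is at a minimum. For
the other states put $\phi_i=\nabla\pi_i/\pi_i$. Let $c_1<c_2$ be
consecutive values taken by $\phi$, and let
$U=\{i:\pi_i>0,\ \phi_i\ge c_2\}$. With $U$ held fixed, the balance
equations give, at all parameter values,
\[
F:=\sum_{i\in U,\,j\notin U}\pi_ip_{ij}
  =\sum_{i\notin U,\,j\in U}\pi_ip_{ij}.
\]
At $\theta$ we have $F>0$, since otherwise $\pi$ conditioned on $U$
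would be a second stationary distribution. Differentiating the two sums
gives $(c_2-B_2)F\le\nabla F\le(c_1+B_2)F$, so $c_2-c_1\le2B_2$. The
values of $\phi$ thus span an interval of length at most $2(n-1)B_2$.
This interval contains $0$ because $\sum_i\pi_i\phi_i=0$, and
\eqref{eq:dpi} follows.

Now write $\osc f=\max_if(i)-\min_if(i)$. Whenever $w'\one=0$ we have
$|w'f|\le\frac12\|w\|_1\osc f$. Taking $w'$ to be a difference of two
rows of $P$, or of $P^{\tau^*}$, shows that $\osc(Pf)\le\osc f$ and
$\osc(P^{\tau^*}f)\le\frac12\osc f$. Hence
$\sum_{t\ge0}\osc(P^tr)\le2\tau^*\osc r\le4R\tau^*$. Taking
$w=\nabla\pi$ in \eqref{eq:bias} gives
\[
|\nabla\eta-\nb\eta|
\le\tfrac12(1-\beta)\|\nabla\pi\|_1\sum_{t\ge0}\osc(P^{t+1}r)
\le4(n-1)B_2R\,\tau^*(1-\beta).\qedhere
\]
\end{proof}

Under Assumption~\ref{ass:mu} one can always take $B_2=\sqrt K\,B$. The
factor $\sqrt K$ is unavoidable when the ratios are bounded only
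coordinate by coordinate, as one sees by replacing a scalar parameter
with $\theta_1+\dots+\theta_K$.

\section{Estimating $\nb\eta(\theta)$}\label{sec:est}

We now turn to the main theorem. For fixed $\theta$ and
$\beta\in[0,1)$, GPOMDP starts from $z_0=\Delta_0=0\in\R^K$ and
computes
\[
z_{t+1}=\beta z_t+\frac{\nabla\mu_{u_t}(\theta,y_t)}{\mu_{u_t}(\theta,y_t)},
\qquad
\Delta_{t+1}=\Delta_t+\frac{r(i_{t+1})z_{t+1}-\Delta_t}{t+1}.
\]
By induction, $\|z_t\|_\infty\le B/(1-\beta)$ and
$\Delta_T=\frac1T\sum_{t=1}^Tr(i_t)z_t$. Let $\F_t$ be the
$\sigma$-field generated by the states up to time $t$ and the
observations and controls before time $t$. Both $i_t$ and $z_t$ are
$\F_t$-measurable.

The only probabilistic tool we need is the strong law for bounded
martingale differences. We include its classical proof, which uses
Rajchman's subsequence of squares (see Chung, 1974, Section 5.1).

\begin{lemma}\label{lem:average}
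Let $X_1,X_2,\dots$ be uniformly bounded random vectors, with $X_t$
measurable with respect to $\F_t$. Then
\[
\frac1T\sum_{t=1}^T\bigl(X_t-\E[X_{t+1}\mid\F_t]\bigr)\to0
\quad\text{w.p.1}.
\]
\end{lemma}

\begin{proof}
We may assume that $X_t$ is scalar, with $|X_t|\le c$. The sum differs
by at most $2c$ from $S_T=\sum_{t=1}^T\xi_t$, where
$\xi_t=X_{t+1}-\E[X_{t+1}\mid\F_t]$. We have $|\xi_t|\le2c$, and
conditioning on $\F_t$ gives $\E\,\xi_s\xi_t=0$ for $s<t$. So
$\E S_T^2\le4c^2T$. It follows that $\sum_m(S_{m^2}/m^2)^2$ has finite
expectation, and hence $S_{m^2}/m^2\to0$ w.p.1. Finally,
$|S_T-S_{m^2}|\le4cm$ for $m^2\le T<(m+1)^2$, so $S_T/T\to0$ w.p.1.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:pi} and~\ref{ass:mu} hold. For every
$\theta\in\R^K$, every $\beta\in[0,1)$ and every starting state $i_0$,
\[
\lim_{T\to\infty}\Delta_T=\nb\eta\quad\text{w.p.1}.
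\]
\end{theorem}

\begin{proof}
We treat each of the $K$ coordinates separately, so that $z_t$ is a
scalar and $\nabla P$ is a matrix. Let $x_t\in\R^n$ be the indicator
vector of the state $i_t$. Then
\begin{equation}\label{eq:step}
\E[x_{t+1}'\mid\F_t]=x_t'P,\qquad
\E[z_{t+1}x_{t+1}'\mid\F_t]=\beta z_tx_t'P+x_t'\nabla P .
\end{equation}
The first identity is the transition rule. For the second, on the event
$i_t=i$ the $j$th entry of the left side is, by \eqref{eq:P},
\[
\sum_{y,u}\nu_y(i)\,\mu_u(\theta,y)\,p_{ij}(u)
\left(\beta z_t+\frac{\nabla\mu_u(\theta,y)}{\mu_u(\theta,y)}\right)
=\beta z_t\,p_{ij}+\nabla p_{ij}.
\]
Put $a_T=\frac1T\sum_{t=1}^Tx_t$ and $b_T=\frac1T\sum_{t=1}^Tz_tx_t$.
By \eqref{eq:step}, Lemma~\ref{lem:average} applied to the bounded
sequences $x_t$ and $z_tx_t$ says that, w.p.1,
\begin{equation}\label{eq:empirical}
a_T'(I-P)\to0,\qquad b_T'(I-\beta P)-a_T'\nabla P\to0 .
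\end{equation}
The first relation and Lemma~\ref{lem:unique} give $a_T\to\pi$. The
second then gives $b_T'(I-\beta P)\to\pi'\nabla P$. Hence, by
\eqref{eq:bellman},
\[
\Delta_T=b_T'r=b_T'(I-\beta P)J_\beta\to\pi'\nabla PJ_\beta=\nb\eta .
\qedhere
\]
\end{proof}

The proof also shows what the trace is measuring. The weighted
frequencies $b_T$ converge to the solution $b$ of
\[
b'(I-\beta P)=\pi'\nabla P,
\]
which is equation \eqref{eq:dbalance} for $\nabla\pi$ with $I-P$
replaced by $I-\beta P$. So $b$ is a discounted version of the
derivative of the stationary distribution. The agent cannot compute
$b_T$, since it does not see the states, but the observed rewards are
enough to compute $b_T'r$.

Finiteness of the observation and control sets was used only to write
\eqref{eq:P} as a sum. If $\nu$ and $\mu$ are densities satisfying the
same assumptions, and \eqref{eq:P} can be differentiated under the
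integral sign, the same proof applies with integrals in place of sums.

\section{Conclusion}

Convergence of GPOMDP follows from two one-step expectations,
uniqueness of the stationary distribution, and the strong law for
bounded martingale differences. Because the trace obeys a linear
recursion, the $n$ weighted frequencies satisfy a closed system of
equations, and the distribution of the trace never has to be studied.

The compactness step in Lemma~\ref{lem:unique} gives no rate, and we
have not reproved the finite-time estimation bounds of Bartlett and
Baxter (2000). It would be interesting to see whether a quantitative
form of \eqref{eq:empirical} yields those bounds as simply.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}%
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Bartlett, P. L., \& Baxter, J. (2000). Estimation and
approximation bounds for gradient-based reinforcement learning.
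\emph{Proceedings of the 13th Annual Conference on Computational
Learning Theory}, 133--141.

\item Baxter, J., \& Bartlett, P. L. (2000). Reinforcement learning in
POMDP's via direct gradient ascent. \emph{Proceedings of the 17th
International Conference on Machine Learning}. arXiv:2512.02383.

\item Baxter, J., \& Bartlett, P. L. (2001). Infinite-horizon
policy-gradient estimation. \emph{Journal of Artificial Intelligence
Research}, 15, 319--350. arXiv:1106.0665.

\item Bertsekas, D. P., \& Yu, H. (2009). Projected equation methods
for approximate solution of large linear systems. \emph{Journal of
Computational and Applied Mathematics}, 227, 27--50.

\item Breiman, L. (1960). The strong law of large numbers for a class
of Markov chains. \emph{Annals of Mathematical Statistics}, 31,
801--803.

\item Chung, K. L. (1974). \emph{A Course in Probability Theory} (2nd
ed.). Academic Press.

\item Geist, M., \& Scherrer, B. (2014). Off-policy learning with
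eligibility traces: A survey. \emph{Journal of Machine Learning
Research}, 15, 289--333. arXiv:1304.3999.

\item Glynn, P. W., \& Olvera-Cravioto, M. (2017). Likelihood ratio
gradient estimation for steady-state parameters. arXiv:1707.02659.

\item Kimura, H., Yamamura, M., \& Kobayashi, S. (1995). Reinforcement
learning by stochastic hill climbing on discounted reward.
\emph{Proceedings of the 12th International Conference on Machine
Learning}, 295--303.

\item Konda, V. R., \& Tsitsiklis, J. N. (2003). On actor-critic
algorithms. \emph{SIAM Journal on Control and Optimization}, 42,
1143--1166.

\item O'Cinneide, C. A. (1993). Entrywise perturbation theory and error
analysis for Markov chains. \emph{Numerische Mathematik}, 65, 109--120.

\item Tsitsiklis, J. N., \& Van Roy, B. (1997). An analysis of
temporal-difference learning with function approximation. \emph{IEEE
Transactions on Automatic Control}, 42, 674--690.

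\item Williams, R. J. (1992). Simple statistical gradient-following
algorithms for connectionist reinforcement learning. \emph{Machine
Learning}, 8, 229--256.

\item Yu, H. (2010). Convergence of least squares temporal difference
methods under general conditions. \emph{Proceedings of the 27th
International Conference on Machine Learning}.

\end{list}}

\end{document}
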